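# Confocal Quadrics and the Number of Hidden Modes in Distance-Based Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many modes of a rigid formation can be hidden from one actuated agent. The model is the linearized gradient law with unit gains, for $n$ agents at distinct target positions in $\mathbb R^d$. Under all-to-all sensing, the answer depends on the inertia of the target shape. If its principal moments are distinct, we prove that every agent controls a subspace of dimension at least a constant times $n^{1/d}$, and at least $\sqrt{2n}-2$ in the plane. The exponent is optimal, and we find the optimal constant for centrally symmetric shapes. If two moments coincide, the dimension can be at most $3d$ for arbitrarily large $n$. The underlying geometry is a family of confocal quadrics: when enough agents lie on one of them, they carry hidden deformations normal to it. This also gives the exact hidden subspace of every centrally symmetric all-to-all formation actuated at its center. As a case study, we show that in all-to-all square and cubic lattices of odd side, the fraction of hidden modes tends to one for every choice of actuator.

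*Keywords:* Formation control, Controllability, Rigidity theory, Confocal quadrics.

## 1. Introduction

A team of vehicles can hold a shape without global positioning by regulating the distances between its members. The usual controller descends the gradient of the squared distance errors, and it locally stabilizes infinitesimally rigid shapes (Krick et al., 2009). When an operator or a disturbance acts on one agent, part of the linearized state may be out of its reach. How large can this hidden part be? Which shapes make it largest?

Goldgraber Casspi and Zelazo (2025) began the geometric study of these modes. They identified the hidden rigid-body motions as the rotations about the actuated agent $i$. For an actuator with exactly $d$ neighbors, and under nondegeneracy conditions, they confined all hidden modes to a local rotational subspace $\mathcal T_i$ and bounded their number by $d(n-3)$. They left open the case of more than $d$ neighbors, including whether a hidden mode can then leave $\mathcal T_i$. Their later work treats steady-state transmission zeros (Goldgraber Casspi and Zelazo, 2026).

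In consensus networks, uncontrollable modes are produced by symmetries, equitable partitions and twin nodes (Rahmani et al., 2009; Aguilar, 2019). On the complete graph, an input at one node reaches only two dimensions. These results do not transfer to formations, whose edge weights depend on the positions. Rigidity theory offers two closer precedents. A complete bipartite framework inscribed in a quadric has an infinitesimal motion normal to it (Bolker and Roth, 1980; Whiteley, 1984). Also, the *normalized* stiffness matrix of a complete framework on a sphere about its centroid has an eigenvalue of high multiplicity (Lew et al., 2022). Neither result concerns an input.

This paper makes two contributions. The first is a geometric source of hidden deformations. Agents with a common neighborhood carry such deformations when enough of them lie on one quadric of a confocal family determined by that neighborhood. For centrally symmetric all-to-all formations actuated at the center, this leads to an exact description of the hidden subspace.

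The second and main contribution determines, up to a constant factor, how small the controllable subspace of an all-to-all formation can be. With distinct principal moments of inertia, its least dimension has order $n^{1/d}$. With a repeated moment, it can stay bounded. The lower bound needs no genericity, and it extends to any graph in which many neighbors of the actuator share a neighborhood with distinct moments.

Section 2 collects background, and Section 3 states the problem. Section 4 describes the hidden modes. Section 5 proves the dimension bounds and applies them to lattices.

**Notations.** The dimension $d\ge2$ is fixed, and constants implied by $O(\cdot)$ and $\Theta(\cdot)$ depend only on $d$. For $v\in\mathbb R^{dn}$, the block of agent $j$ is $v_j$, and $v|_{\mathcal S}$ is the restriction to a set $\mathcal S$ of agents. The neighbors of $j$ form the set $\mathcal N_j$. A point $x\in\mathbb R^d$ has coordinates $x_1,\dots,x_d$. For a multi-index $\gamma$, we write $x^\gamma=\prod_a x_a^{\gamma_a}$ and $|\gamma|=\sum_a\gamma_a$.

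## 2. Preliminaries

### 2.1 Frameworks and Stiffness

A framework consists of a graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ vertices and positions $p_j\in\mathbb R^d$. We always assume that the positions are pairwise distinct. The rigidity matrix $R$ is the Jacobian of the map $r(p)=(\tfrac12\|p_j-p_\ell\|^2)_{j\ell\in\mathcal E}$. The stiffness matrix $L=R^\top R$ acts by

$$
(Lv)_j=\sum_{\ell\in\mathcal N_j}(p_j-p_\ell)(p_j-p_\ell)^\top(v_j-v_\ell). \tag{1}
$$

The framework is infinitesimally rigid if $\ker L$ contains only rigid-body motions. This holds for a complete graph whose positions affinely span $\mathbb R^d$. Vectors in $\operatorname{Im}L$ are called deformations.

### 2.2 Controllability Indices

Let $B\in\mathbb R^{dn\times d}$ have rank $d$, and put

$$
\mathcal C_k=\sum_{t<k}\operatorname{Im}(L^tB),\qquad
\mathcal B_k=\{b\in\mathbb R^d: L^kBb\in\mathcal C_k\}.
$$

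The controllable subspace is $\mathcal C=\bigcup_k\mathcal C_k$. It is the smallest $L$-invariant subspace containing $\operatorname{Im}B$. The hidden subspace is $\overline{\mathcal C}=\mathcal C^\perp$. Since $L$ is symmetric, $\overline{\mathcal C}$ is spanned by the eigenvectors of $L$ in $\ker B^\top$.

The spaces $\mathcal B_k$ increase from $\mathcal B_0=0$ to $\mathbb R^d$. The controllability indices are $k_a=\min\{k:\dim\mathcal B_k\ge a\}$ (Kailath, 1980). Because $\dim\mathcal C_{k+1}-\dim\mathcal C_k=d-\dim\mathcal B_k$, they satisfy

$$
1\le k_1\le\dots\le k_d,\qquad k_1+\dots+k_d=\dim\mathcal C. \tag{2}
$$

There is a basis $b_1,\dots,b_d$ of $\mathbb R^d$ with $b_a\in\mathcal B_{k_a}$. We call such a basis *adapted*.

### 2.3 Confocal Quadrics

Fix $m>0$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $0\le\sigma_1\le\dots\le\sigma_d$. Call $\mu\in\mathbb R$ *regular* if it differs from every $\sigma_a$. For regular $\mu$, define

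$$
G_\mu=(\mu I-\Sigma)^{-1},\qquad g_\mu(x)=1-m\,x^\top G_\mu x,\qquad Q_\mu=\{x:g_\mu(x)=0\}.
$$

The $Q_\mu$ form a confocal family, and $G_\mu x$ is normal to $Q_\mu$ at $x$. In the plane they are ellipses and hyperbolas with common foci, or concentric circles if $\sigma_1=\sigma_2$.

The eigenvalues $\tau_1\le\dots\le\tau_d$ of

$$
D(x)=\Sigma+m\,xx^\top
$$

are the *elliptic coordinates* of $x$. The following facts go back to Binet and Jacobi. Dragović and Gajić (2022) give a modern treatment for point clouds.

**Lemma 1 (Elliptic Coordinates).**

(i) *A regular $\mu$ is an eigenvalue of $D(x)$ if and only if $x\in Q_\mu$. Its eigenspace is then spanned by $G_\mu x$.*

(ii) *If the $\sigma_a$ are distinct, then*

$$
m\,x_a^2=\frac{\prod_{t=1}^d(\tau_t-\sigma_a)}{\prod_{c\ne a}(\sigma_c-\sigma_a)}. \tag{3}
$$

*In this case let $J_t=(\sigma_t,\sigma_{t+1})$, with $\sigma_{d+1}=\infty$. If all elliptic coordinates of $x$ are regular, then $\tau_t\in J_t$ for each $t$. Each tuple in $J_1\times\dots\times J_d$ belongs to exactly $2^d$ points, which differ by coordinate signs.*

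*Proof.* The equation $D(x)v=\mu v$ reads $v=m(x^\top v)G_\mu x$, which gives (i).

For (ii), evaluate the polynomial identity

$$
\prod_t(\mu-\tau_t)=\prod_c(\mu-\sigma_c)-m\sum_a x_a^2\prod_{c\ne a}(\mu-\sigma_c)
$$

at $\mu=\sigma_a$ to obtain (3). The inclusion $\tau_t\in J_t$ is eigenvalue interlacing for a positive rank-one update. Conversely, a tuple in $\prod_tJ_t$ makes every right side of (3) positive. For each of the resulting $2^d$ points, the two monic polynomials above agree at all $\sigma_a$, so they are equal. ∎

## 3. Problem Formulation

Single-integrator agents follow the gradient law for a target $p^*$, and agent $i$ receives an input $w\in\mathbb R^d$:

$$
\dot p=-R(p)^\top\big(r(p)-r(p^*)\big)+Bw,\qquad B=e_i\otimes I_d.
$$

The linearization at the target is

$$
\delta\dot p=-L\,\delta p+Bw. \tag{4}
$$

All results concern (4), and from now on we write $p$ for $p^*$. The quantity of interest is

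$$
\kappa=\dim\mathcal C=dn-\dim\overline{\mathcal C}.
$$

We ask how small $\kappa$ can be when $\mathcal G$ is complete, in which case we speak of a *complete formation*. Most of the arguments need only the following structure.

**Definition 2 (Twin Set).** A set $\mathcal S\subseteq\mathcal V\setminus\{i\}$ is a *twin set* with nonempty *base* $\mathcal M\subseteq\mathcal V$ if $\mathcal N_j=\mathcal M\setminus\{j\}$ for every $j\in\mathcal S$.

For a complete formation, we take $\mathcal M=\mathcal V$ and, unless stated otherwise, $\mathcal S=\mathcal V\setminus\{i\}$. The unactuated agents in one part of a complete multipartite graph are another example.

Put $m=|\mathcal M|$. Choose the origin and orthonormal axes so that

$$
\sum_{\ell\in\mathcal M}p_\ell=0,\qquad
\sum_{\ell\in\mathcal M}p_\ell p_\ell^\top=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d).
$$

We call $\Sigma$ the *inertia* of the base and the $\sigma_a$ its *principal moments*. Section 2.3 is always applied with this $m$ and $\Sigma$. A complete formation is *centrally symmetric* if its set of positions is invariant under $x\mapsto-x$.

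## 4. Geometric Characterization of Hidden Deformations

We first separate the stiffness matrix into a local part and a part of bounded rank. The geometry of the hidden modes then follows from Lemma 1.

### 4.1 Algebraic Structure on a Twin Set

For $v\in\mathbb R^{dn}$, define the vector field

$$
u_v(x)=\sum_{\ell\in\mathcal M}(x-p_\ell)(x-p_\ell)^\top v_\ell
=xx^\top\xi_v+M_vx+\eta_v,
$$

where, with all sums over $\mathcal M$,

$$
\xi_v=\sum_\ell v_\ell,\qquad
M_v=-\sum_\ell\big((p_\ell^\top v_\ell)I+p_\ell v_\ell^\top\big),\qquad
\eta_v=\sum_\ell p_\ell p_\ell^\top v_\ell .
$$

Since $\sum_{\ell\in\mathcal M}(x-p_\ell)(x-p_\ell)^\top=D(x)$, equation (1) becomes

$$
(Lv)_j=D(p_j)v_j-u_v(p_j),\qquad j\in\mathcal S. \tag{5}
$$

In a complete formation, (5) also holds for $j=i$. Let $\mathbf D$ be the block diagonal matrix with blocks $D(p_j)$, $j\in\mathcal S$. Its set $\Lambda$ of distinct eigenvalues consists of all elliptic coordinates of the twins.

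**Proposition 3 (Upper Bound).** *For every twin set,*

$$
\kappa\le d(n-|\mathcal S|)+d(d+2)|\Lambda|.
$$

*Proof.* The vectors $(p_jp_j^\top\xi+Mp_j+\eta)_{j\in\mathcal S}$ form a space $\mathcal U$ of dimension at most $d(d+2)$. Let $\mathcal W$ be the sum of its projections onto the eigenspaces of $\mathbf D$. Then $\mathcal W$ contains $\mathcal U$, is $\mathbf D$-invariant, and has dimension at most $d(d+2)|\Lambda|$. By (5), the space $\{v:v|_{\mathcal S}\in\mathcal W\}$ is $L$-invariant. It contains $\operatorname{Im}B$ because $i\notin\mathcal S$, so it contains $\mathcal C$. ∎

**Remark 4 (Actuators of Degree $d$).** Let the base be a complete graph on a regular simplex. Join $i$ to $d$ of its vertices by independent edge vectors, and place all other agents as twins on a concentric sphere. This framework is infinitesimally rigid and has $|\Lambda|\le2$, so $\kappa\le3d(d+2)$. The bound $\dim\overline{\mathcal C}\le d(n-3)$ of Goldgraber Casspi and Zelazo (2025) is therefore sharp up to an additive constant.

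### 4.2 Confocal Modes

**Definition 5 (The Confocal Subspace $\mathcal H_\mu$).** For regular $\mu$, let $\mathcal S_\mu=\{j\in\mathcal S:p_j\in Q_\mu\}$. The space $\mathcal H_\mu$ consists of the vectors supported on $\mathcal S_\mu$ with $v_j=\alpha_jG_\mu p_j$, where

$$
\sum_{j\in\mathcal S_\mu}\alpha_jf(p_j)=0\quad\text{for every polynomial $f$ of degree at most 2.} \tag{6}
$$

**Theorem 6 (Confocal Modes Are Hidden).** *Let $\mathcal S$ be a twin set and let $\mu$ be regular.*

(i) *Every $v\in\mathcal H_\mu$ is a hidden deformation with $Lv=\mu v$, and $\dim\mathcal H_\mu\ge|\mathcal S_\mu|-d(d+3)/2$.*

(ii) *In a complete formation, $\mathcal H_\mu$ has codimension at most $(d+1)^2$ in $\ker(L-\mu I)$.*

*Proof.* (i) For every $x$, condition (6) gives

$$
\sum_{j\in\mathcal S_\mu}(x-p_j)(x-p_j)^\top v_j
=\sum_{j\in\mathcal S_\mu}\alpha_j(x-p_j)\Big(x^\top G_\mu p_j-\frac1m\Big)=0.
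$$

An agent $\ell$ is adjacent to all of $\mathcal S_\mu\setminus\{\ell\}$ or to none of it. Taking $x=p_\ell$ shows that the off-diagonal blocks of $L$ contribute nothing to $(Lv)_\ell$. The diagonal block contributes $D(p_\ell)v_\ell=\mu v_\ell$ if $\ell\in\mathcal S_\mu$, and zero otherwise. Thus $Lv=\mu v$, and $v$ is hidden because $v_i=0$.

If $Q_\mu$ is nonempty, then $\mu>\sigma_1\ge0$, so $v$ is a deformation. Since $g_\mu$ vanishes on $Q_\mu$, condition (6) imposes at most $\binom{d+2}2-1=d(d+3)/2$ independent equations.

(ii) On $\ker(L-\mu I)$, impose the $d(d+2)$ equations $\xi_v=0$, $M_v=0$ and $\eta_v=0$. By (5) and Lemma 1, such a $v$ is supported on $Q_\mu$, with $v_j=\alpha_jG_\mu p_j$. One further equation gives $v_i=0$.

Now $\xi_v=0$ yields $\sum\alpha_jp_j=0$. Taking the trace of $M_v=0$ gives $\sum p_j^\top v_j=0$, that is, $\sum\alpha_j=0$. Then $M_v=0$ yields $\sum\alpha_jp_jp_j^\top=0$. These equations are (6). ∎

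In the plane, six twins on one confocal conic thus produce a hidden deformation. No symmetry is required. When $\mathcal S$ and $\mathcal M$ are disjoint, the conic does not depend on the twins, and they can be placed anywhere on it.

These modes settle the question about the local rotational subspace

$$
\mathcal T_i=\{v:v_i=0,\ (p_j-p_i)^\top v_j=0\text{ for all }j\in\mathcal N_i\}.
$$

**Corollary 7.** *If $d=2$ and $i\in\mathcal M$, then $\mathcal H_\mu\cap\mathcal T_i=0$. In particular, $\overline{\mathcal C}\not\subseteq\mathcal T_i$ whenever some $\mathcal S_\mu$ has at least six elements.*

*Proof.* If $v\in\mathcal H_\mu\cap\mathcal T_i$, each $j$ with $\alpha_j\ne0$ satisfies $m\,p_i^\top G_\mu p_j=1$. This equation describes a line or the empty set, so it holds at no more than two points of $Q_\mu$. A solution of (6) supported on at most two points is zero. ∎

### 4.3 Centrally Symmetric Formations

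Let $\mathcal F_\mu=\sum_{j\in\mathcal S}\ker(D(p_j)-\mu I)\subseteq\mathbb R^d$. For regular $\mu$, this is the span of the normals to $Q_\mu$ at the twins lying on it.

**Theorem 8 (Exact Hidden Subspace).** *Consider a centrally symmetric complete formation that spans $\mathbb R^d$ and has $p_i=0$. Then*

$$
\overline{\mathcal C}=\bigoplus_{\mu\in\Lambda}\Big\{v:\ v_i=0,\ \ D(p_j)v_j=\mu v_j\text{ for all }j,\ \ \sum_jv_j=0\Big\},
$$

*and*

$$
\kappa=d+\sum_{\mu\in\Lambda}\dim\mathcal F_\mu. \tag{7}
$$

For regular $\mu$, the summand consists of the motions normal to $Q_\mu$ that fix the centroid.

*Proof.* Write $\mathcal C=\operatorname{Im}B\oplus\mathcal C_{\mathcal S}$, where $\mathcal C_{\mathcal S}$ is the restriction of $\mathcal C$ to $\mathcal S$. Let $\mathcal K$ be the space of vectors on $\mathcal S$ whose blocks are all equal, and let $\mathcal W=\sum_{t\ge0}\mathbf D^t\mathcal K$. We show that $\mathcal C_{\mathcal S}=\mathcal W$. Note that

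$$
\mathcal K+\mathbf D\mathcal K=\{(p_jp_j^\top\xi+\eta)_{j\in\mathcal S}:\xi,\eta\in\mathbb R^d\}.
$$

Since $D(-x)=D(x)$, a vector in $\mathcal W$ has equal blocks at opposite agents. If $v|_{\mathcal S}\in\mathcal W$, it follows that $M_v=0$, and hence

$$
(Lv)|_{\mathcal S}-\mathbf D\,v|_{\mathcal S}\in\mathcal K+\mathbf D\mathcal K. \tag{8}
$$

Thus $\operatorname{Im}B\oplus\mathcal W$ is $L$-invariant, and $\mathcal C_{\mathcal S}\subseteq\mathcal W$.

For the converse, the orthogonal projection onto $\ker L$ is a polynomial in $L$, so it preserves $\mathcal C$. It maps $Bb$ to the translation by $b/n$, because the framework is infinitesimally rigid and $p_i$ is its centroid. Also, $(LBb)_j=-p_jp_j^\top b$ for $j\in\mathcal S$. Therefore $\mathcal K+\mathbf D\mathcal K\subseteq\mathcal C_{\mathcal S}$. By (8), $\mathcal C_{\mathcal S}$ is $\mathbf D$-invariant, so it contains $\mathcal W$.

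Since $\mathbf D$ is symmetric, $\mathcal W^\perp=\bigoplus_\mu\big(\ker(\mathbf D-\mu I)\cap\mathcal K^\perp\big)$, which is the stated decomposition. The map $v\mapsto\sum_jv_j$ sends $\ker(\mathbf D-\mu I)$ onto $\mathcal F_\mu$, which gives (7). ∎

## 5. Limits on the Number of Hidden Modes

Formula (7) suggests the order $n^{1/d}$. With distinct moments, $|\Lambda|$ values of the elliptic coordinates accommodate only $O(|\Lambda|^d)$ agents. In a general formation, however, an eigenvector can vanish at $i$ without being confocal, so counting quadrics is not enough. We show instead that each linear relation among the vectors $L^tBb$ forces polynomial equations on the positions.

### 5.1 Lower Bounds on the Controllable Dimension

**Lemma 9 (Position Constraint).** *Let $\mathcal S$ be a twin set with $i\in\mathcal M$, and let $b\in\mathcal B_k$ with $k\ge1$. There are a matrix polynomial $M(\mu)$, a vector polynomial $h(\mu)$ and scalar polynomials $\phi_j(\mu)$, with*

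$$
h(\mu)=b\,\mu^k+\text{lower powers},\qquad
\phi_j(\mu)=(b^\top p_j)\,\mu^{k-1}+\text{lower powers},
$$

*such that, for all $j\in\mathcal S$ and all regular $\mu$,*

$$
\phi_j(\mu)\,g_\mu(p_j)=q_\mu(p_j),\qquad
q_\mu(x):=x^\top G_\mu\big(mM(\mu)x+h(\mu)\big). \tag{9}
$$

*Proof.* By the definition of $\mathcal B_k$, there are vectors $\beta_0=b,\beta_1,\dots,\beta_k$ with $\sum_{t=0}^kL^{k-t}B\beta_t=0$. Set $y^0=Bb$ and $y^t=Ly^{t-1}+B\beta_t$, so that $y^k=0$. The polynomial $y(\mu)=\sum_{t=0}^{k-1}\mu^{k-1-t}y^t$ then satisfies

$$
(L-\mu I)y(\mu)=-B\sum_{t=0}^k\mu^{k-t}\beta_t.
$$

The right side vanishes on $\mathcal S$. Write $\xi$, $M$ and $\eta$ for the coefficients of $u_{y(\mu)}$, which are polynomials in $\mu$ of degree at most $k-1$. By (5),

$$
(\Sigma-\mu I+mp_jp_j^\top)\,y_j=p_jp_j^\top\xi+Mp_j+\eta,\qquad j\in\mathcal S. \tag{10}
$$

Define

$$
\phi_j=p_j^\top(\xi-my_j),\qquad h=(\mu I-\Sigma)\xi+m\eta.
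$$

The coefficient of $\mu^{k-1}$ in $y$ is $Bb$. Hence this coefficient is zero in $y_j$ for $j\in\mathcal S$, and it is $b$ in $\xi$, since $i\in\mathcal M$. So $\phi_j$ and $h$ have the stated form.

Equation (10) reads $y_j=-G_\mu(\phi_jp_j+Mp_j+\eta)$. Substituting this into the definition of $\phi_j$ gives

$$
\phi_j\,(1-mp_j^\top G_\mu p_j)=p_j^\top\xi+mp_j^\top G_\mu(Mp_j+\eta),
$$

which is (9). ∎

**Theorem 10 (The $n^{1/d}$ Bound).** *In any graph, let $\mathcal S$ be a twin set whose base contains $i$ and has distinct principal moments. Then*

$$
|\mathcal S|\le1+\sum_{s=1}^d2^s\binom{k_{d-s+1}+s-1}{s}, \tag{11}
$$

*and consequently $\kappa\ge\frac d2\,(d!\,|\mathcal S|)^{1/d}-O(1)$.*

*In particular, every complete formation with distinct principal moments satisfies, for every actuator,*

$$
\kappa\ge\frac d2\,(d!\,n)^{1/d}-O(1),\qquad\text{and}\qquad \kappa\ge\sqrt{2n}-2\quad\text{if }d=2.
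$$

*Proof.* Let $X=\{p_j:j\in\mathcal S\}$.

*Step 1 (Lowering the degree).* We claim that if $b\in\mathcal B_k$ and $|\gamma|=k\ge1$, then $(b^\top x)x^{2\gamma}$ agrees on $X$ with a polynomial of degree at most $2k$.

Take distinct regular values $\mu_1,\dots,\mu_k$. Lagrange interpolation expresses the top coefficient of $\phi_j$ as

$$
b^\top p_j=\sum_{t=1}^k\omega_t\,\phi_j(\mu_t),\qquad \omega_t=\prod_{s\ne t}(\mu_t-\mu_s)^{-1}.
$$

Multiply by $\prod_sg_{\mu_s}(p_j)$ and use (9). For all $x\in X$, this gives

$$
(b^\top x)\prod_{t=1}^kg_{\mu_t}(x)=\sum_{t=1}^k\omega_t\,q_{\mu_t}(x)\prod_{s\ne t}g_{\mu_s}(x).
$$

The right side has degree at most $2k$. Expanding the left side shows that

$$
(b^\top x)\prod_{t=1}^kx^\top G_{\mu_t}x \tag{12}
$$

agrees on $X$ with a polynomial of degree at most $2k$.

Now let $\mu_t$ range over a set $Z_t$ of $d$ regular values, with $Z_1,\dots,Z_k$ disjoint. The Cauchy matrix $\big[(\mu-\sigma_a)^{-1}\big]_{\mu\in Z_t,\,a}$ is invertible because the $\sigma_a$ are distinct. The forms $x^\top G_\mu x$, $\mu\in Z_t$, therefore span the same space as $x_1^2,\dots,x_d^2$. Hence $(b^\top x)x^{2\gamma}$ is a linear combination of the products (12), which proves the claim.

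*Step 2 (Reducible monomials).* We use the standard monomial count of Gröbner basis theory (Cox et al., 2015). Order monomials by degree, breaking ties lexicographically. Call a monomial *reducible* if it agrees on $X$ with a linear combination of smaller ones, and *standard* otherwise. Multiples of reducible monomials are reducible. Every function on $X$ is a polynomial, and hence a combination of standard monomials. So there are at least $|\mathcal S|$ standard monomials.

Take an adapted basis $b_1,\dots,b_d$. Subtracting multiples of earlier vectors from later ones keeps it adapted. We may therefore assume that the forms $b_a^\top x$ have distinct leading variables. Keeping the monomial order, rename the variables so that the leading variable of $b_a^\top x$ is $x_a$. By Step 1, $x_ax^{2\gamma}$ is reducible whenever $|\gamma|\ge k_a$.

*Step 3 (Counting).* Consider a nonconstant standard monomial. Let $a$ be the least index of a variable dividing it, and put $s=d-a+1$. The monomial has the form $x_a\,x^\epsilon x^{2\gamma}$, where $\epsilon$ and $\gamma$ are supported on $\{a,\dots,d\}$ and the entries of $\epsilon$ are 0 or 1. Step 2 forces $|\gamma|\le k_a-1$. There are $2^s$ choices of $\epsilon$ and $\binom{k_a+s-1}{s}$ choices of $\gamma$. This proves (11).

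By (2), $k_1\le\kappa/d$ and every $k_a\le\kappa$. Hence

$$
|\mathcal S|\le\frac1{d!}\Big(\frac{2\kappa}d\Big)^d+O(\kappa^{d-1}),
$$

and taking $d$th roots gives the asymptotic bounds. For a complete formation in the plane, (11) gives

$$
n-1\le1+2k_2+2k_1(k_1+1)=1+2\kappa+2k_1^2\le1+2\kappa+\tfrac12\kappa^2,
$$

that is, $2n\le(\kappa+2)^2$. ∎

Opposite pairs of agents give more information. For regular $\mu$, let $\rho_\mu$ be the dimension of the span of all $x\in Q_\mu$ such that both $x$ and $-x$ are positions of twins.

**Proposition 11 (Opposite Pairs).** *For every twin set with $i\in\mathcal M$, we have $\sum_\mu\rho_\mu\le\kappa$. The principal moments need not be distinct.*

*Proof.* Apply Lemma 9 to each vector $b_a$ of an adapted basis, with $k=k_a$. Let $H(\mu)$ have the resulting polynomials $h$ as its columns. Their leading coefficients are independent, so $\det H$ has degree exactly $\sum_ak_a=\kappa$.

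If $\pm x\in Q_\mu$ are positions of twins, then (9) gives $q_\mu(x)=q_\mu(-x)=0$ for each column. Subtracting yields $x^\top G_\mu H(\mu)=0$. Thus $H(\mu)$ has corank at least $\rho_\mu$, and $\det H$ vanishes at $\mu$ to order at least $\rho_\mu$. ∎

**Theorem 12 (The Centrally Symmetric Bound).** *Every centrally symmetric complete formation with distinct principal moments satisfies, for every actuator,*

$$
\kappa\ge\frac{d^2}2\,n^{1/d}-O(1).
$$

*Proof.* Let $\mathcal S$ consist of the agents not located at $\pm p_i$. Its positions come in opposite pairs, apart from a possible agent at the origin. Each regular $\mu\in\Lambda$ therefore has $\rho_\mu\ge1$, and Proposition 11 gives $|\Lambda|\le\kappa+d$. By (3), at most $2^d$ agents share a tuple of elliptic coordinates. Every agent of $\mathcal S$ falls under one of three cases.

*Case 1 (Some elliptic coordinate is not regular).* That coordinate has at most $d$ possible values, so there are $O(\kappa^{d-1})$ such agents.

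*Case 2 (All elliptic coordinates are regular, with $\rho_\mu=d$).* There are at most $\kappa/d$ such values $\mu$, and the agent uses one from each interval $J_t$. By the inequality of arithmetic and geometric means, there are at most $2^d(\kappa/d^2)^d$ such agents.

*Case 3 (Some regular elliptic coordinate has $\rho_\mu<d$).* Fix this $\mu$. All twins on $Q_\mu$ lie in a hyperplane $\beta^\top x=0$, so they are zeros of

$$
F(x)=\prod_{\epsilon\in\{\pm1\}^d}\ \sum_a\epsilon_a\beta_ax_a.
$$

This is a nonzero homogeneous polynomial in $x_1^2,\dots,x_d^2$. It does not vanish on all of $Q_\mu$, since the rays through $Q_\mu$ fill a nonempty open cone. Substituting (3), with one coordinate fixed at $\mu$, turns $F$ into a nonzero polynomial of degree $O(1)$ in the other $d-1$ elliptic coordinates.

A nonzero polynomial of degree $\delta$ has at most $\delta|\Lambda|^{d-2}$ zeros in $\Lambda^{d-1}$ (Schwartz, 1980). So $Q_\mu$ carries $O(\kappa^{d-2})$ twins. Summing over $\mu$ gives $O(\kappa^{d-1})$ agents in this case.

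Altogether, $n\le(2\kappa/d^2)^d+O(\kappa^{d-1})$, and the result follows. ∎

### 5.2 Extremal Formations

To attain these bounds, we place agents at the intersections of few confocal quadrics. The quadrics depend on the inertia of those same agents, so the construction must reproduce the inertia from which it starts.

**Theorem 13 (Sharpness).** *Let $\Sigma$ be any positive definite diagonal matrix. There are infinitesimally rigid complete formations with inertia $\Sigma$ and the following properties.*

(i) *If the $\sigma_a$ are distinct and $n=(2N)^d+1$ with $N\ge1$, the formation is centrally symmetric and its central agent has*

$$
\kappa=d+\frac{d^2}2\,(n-1)^{1/d}.
$$

(ii) *If the $\sigma_a$ are distinct and $n\ge d+2$, then $\kappa=O(n^{1/d})$ for every actuator.*

(iii) *If two of the $\sigma_a$ coincide and $n\ge2d+1$ is odd, then $\kappa\le3d$ for some actuator.*

*Proof.* Use the confocal family of $\Sigma$ with $m=n$. In (i) and (ii), choose sets $T_t\subset J_t$ of $N$ elements each. Call the $(2N)^d$ points with elliptic coordinates in $T_1\times\dots\times T_d$ the *grid*.

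(i) Let $x^\circ_a=\sqrt{\sigma_a/(n-1)}$. By (3), the elliptic coordinates $\tau_t^\circ$ of $x^\circ$ are regular, so $\tau_t^\circ\in J_t$. Choose $T_t$ with mean $\tau_t^\circ$. Place agent $i$ at the origin and the other agents on the grid.

The right side of (3) is affine in each $\tau_t$ separately. The mean of $x_a^2$ over the grid is therefore $(x_a^\circ)^2$, and its sum is $\sigma_a$. First moments and mixed second moments vanish by sign symmetry. Thus the formation has centroid zero and inertia $\Sigma$.

Here $|\Lambda|=dN$. Each of the corresponding quadrics contains all sign changes of a grid point with nonzero coordinates, so $\dim\mathcal F_\mu=d$. Formula (7) gives $\kappa=d+d^2N$.

(ii) Take $N=\lceil n^{1/d}/2\rceil$ and $T_t\subset(\sigma_t,\sigma_t+\varepsilon)$. By (3), the grid tends to the origin as $\varepsilon\to0$. Place $n-d-1$ agents on a subset $Y$ of the grid, and put

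$$
\bar z=-\frac1{d+1}\sum_{x\in Y}x,\qquad
\Gamma=\Sigma-\sum_{x\in Y}xx^\top-(d+1)\bar z\bar z^\top.
$$

For small $\varepsilon$, the matrix $\Gamma$ is positive definite. Let $z_0,\dots,z_d$ be a regular simplex with $\sum z_t=0$ and $\sum z_tz_t^\top=I$. Place the remaining agents at $\bar z+\Gamma^{1/2}z_t$. For small $\varepsilon$ all positions are distinct. The centroid is zero and the inertia is $\Sigma$.

Apply Proposition 3 to the unactuated agents in $Y$. It gives $\kappa\le d(d+2)(1+dN)$.

(iii) Suppose that $\sigma_a=\sigma_{a+1}$, and place $i$ at the origin. On each axis $c\notin\{a,a+1\}$, place a pair of agents at $\pm\sqrt{\sigma_c/2}$. In the remaining coordinate plane, place a centered regular polygon with $n-2d+3$ vertices, scaled so that both of its moments equal $\sigma_a$. The number of vertices is even and at least four, so Theorem 8 applies.

Each $p_j\ne0$ is an eigenvector of $\Sigma$. Hence $D(p_j)$ agrees with $\Sigma$ on $p_j^\perp$, and its eigenvalue along $p_j$ is constant within each pair and within the polygon. Eigenvectors of the first kind contribute at most $\sum_\mu\dim\ker(\Sigma-\mu I)=d$ to the sum in (7). Those of the second kind contribute at most $(d-2)+2=d$. Thus $\kappa\le3d$.

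In all three cases the inertia is positive definite, so the positions affinely span $\mathbb R^d$ and the framework is infinitesimally rigid. ∎

For any prescribed distinct positive moments, the least value of $\kappa$ over complete formations is therefore $\Theta(n^{1/d})$. Along the sequence $n=(2N)^d+1$, Theorem 12 is sharp up to an additive constant. Along the same sequence, the leading constant of Theorem 10 is optimal to within the factor $d/(d!)^{1/d}<e$.

### 5.3 Case Study: Lattice Formations

Consider the complete formation on $\{-K,\dots,K\}^d$, with $K\ge1$ and $n=(2K+1)^d$. Let $\nu$ be the number of distinct nonzero values of $\|x\|^2$ on this lattice.

**Corollary 14 (Almost All Lattice Modes Are Hidden).** *For every actuator,*

$$
d(\nu-1)\le\kappa\le d+d(d+2)(\nu+1),
$$

*and $\kappa=d(\nu+2)$ for the central agent. Hence, uniformly in the actuator,*

$$
\kappa=\Theta\big(n/\sqrt{\log n}\,\big)\quad\text{if }d=2,\qquad
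\kappa=\Theta\big(n^{2/d}\big)\quad\text{if }d\ge3.
$$

*Proof.* Here $\Sigma=\sigma I$. The quadrics are concentric spheres, and the eigenvalues of $D(x)$ are $\sigma$ and $\sigma+n\|x\|^2$. Proposition 3 gives the upper bound.

The lattice points on each occupied sphere are invariant under signed permutations of the coordinates. They therefore come in opposite pairs and span $\mathbb R^d$. At least $\nu-1$ of these spheres avoid the actuator, so Proposition 11 gives the lower bound. For the central agent, all $\nu+1$ spaces $\mathcal F_\mu$ equal $\mathbb R^d$, and (7) applies.

Let $A_d(t)$ count the positive integers up to $t$ that are sums of $d$ squares. Then $A_d(K^2)\le\nu\le A_d(dK^2)$. Landau (1908) proved that $A_2(t)=\Theta(t/\sqrt{\log t})$. For $d\ge3$, Legendre's three-square theorem represents every positive integer congruent to 1 modulo 4, so $A_d(t)=\Theta(t)$. ∎

For the $11\times11$ lattice, $\nu=19$. The central agent controls exactly 42 of the 242 state dimensions, and at least 80 are hidden from each of the other agents. This includes the agents that no nontrivial symmetry of the square fixes.

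## 6. Conclusion

In the linearized gradient law, agents with a common neighborhood carry hidden deformations along the confocal quadrics of that neighborhood's inertia. With all-to-all sensing and distinct principal moments, the largest possible hidden subspace has codimension of order $n^{1/d}$. A repeated moment allows bounded codimension. The optimal leading constant is $d^2/2$ for centrally symmetric shapes with distinct moments. We have not determined it without central symmetry. In the plane, for $n=4N^2+1$ and distinct moments, the least controllable dimension lies between $\sqrt{2n}-2$ and $2\sqrt{n-1}+2$.
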